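# Manhattan Sketches for All Cascaded Norms: The Limit Is Four Columns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nelson and Woodruff estimate the $\ell_1$ norm of a vector in a turnstile stream with $O^*(\varepsilon^{-2})$ space and $O^*(1)$ update time, where $O^*$ hides polylogarithmic factors. We determine how far these bounds extend to tables. Consider a table with rows $x_1,\dots,x_n$ and a fixed number $d$ of columns, updated entry by entry. We ask for one sketch that $(1\pm\varepsilon)$-approximates the cascaded norm $\sum_i N(x_i)$ for *all* norms $N$ on $\mathbb R^d$ simultaneously.

When $n$ and the stream length are at least a fixed power of $1/\varepsilon$, we show that the one-pass space complexity is $\Theta^*(\varepsilon^{-\max\{2,d/2\}})$, attained with $O^*(1)$ update time. The Nelson–Woodruff bounds therefore extend to four columns and fail for five. With an outer $\ell_p$ norm, $1\le p\le2$, the exponent is $\max\{2,d/2+p-1\}$.

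We also find the exponents for all convex 1-Lipschitz and for all 1-Lipschitz row functions vanishing at $0$, with additive error $\varepsilon$ times the $\ell_1$ mass. In particular, $O^*(\varepsilon^{-2})$ space suffices to recover the sorted magnitudes of a vector $x$ with $\ell_1$ error $\varepsilon\|x\|_1$.

**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**General Terms:** Algorithms, Theory

**Keywords:** streaming, sketching, cascaded norms, lower bounds

## 1. INTRODUCTION

A sketch must be chosen before the data arrives, but the question put to it is often chosen afterwards. Suppose a router tracks $d$ counters for each of $n$ flows. An analyst may score each flow by a weighted sum of its counters, their maximum, or their Euclidean length, and then total the scores. Each total is a *cascaded norm* $\sum_iN(x_i)$. An analyst who tunes $N$ after seeing the results needs a guarantee for all $N$ at once.

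The same problem arises in comparing empirical distributions. Let the columns be histograms of $d$ distributions, and suppose we must act after seeing a sample from an unknown one of them. For any prior and nonnegative payoffs, the best expected payoff is $\sum_iN(x_i)$ for a seminorm $N$, namely a maximum of linear forms with one form per action. Total variation distance corresponds to one such decision problem with $d=2$.

For one column, the only cascaded norm up to scaling is the Manhattan norm. Nelson and Woodruff [20] estimate it with nearly optimal space and update time, and they list cascaded norms among their applications. Their main obstacle is that estimating each heavy hitter accurately enough would take $\varepsilon^{-3}$ space. Their subroutine Filter avoids this by letting the errors cancel in a sum. The argument uses the fact that $|x|$ is linear once the sign of $x$ is known. We ask how far such cancellation can go for nonlinear functions that are not known in advance.

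Formally, a table $X\in\mathbb Z^{n\times d}$ starts at zero and receives $m$ updates. Each update adds an integer of magnitude at most $M$ to one entry. Throughout, $d$ is a constant.

**Our Main Contribution.** Fix $1\le p\le2$ and put
$$\beta=\max\{2,\ d/2+p-1\}.$$
We give a one-pass algorithm with $O^*(\varepsilon^{-\beta})$ space and $O^*(1)$ update time. With probability $2/3$, it approximates $\sum_iN(x_i)^p$ within a factor $1\pm\varepsilon$ for all seminorms $N$ simultaneously (Theorem 11). If $n$ and $m$ exceed a constant times $\varepsilon^{-\beta}$, every one-pass algorithm with this guarantee needs $\Omega(\varepsilon^{-\beta})$ bits, whatever its running time (Theorem 15). For $\beta>2$ the lower bound uses only insertions.

So for $p=1$ and $d\le4$, all cascaded norms together cost no more than one Manhattan norm, up to $O^*(1)$ factors. Five columns cost $\varepsilon^{-5/2}$. For $d\ge4$, a Euclidean outer norm costs a factor $1/\varepsilon$ more than a Manhattan one.

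We also settle two larger classes of queries, listed in Figure 1. For $d=1$, the last row of the figure lets us recover the whole sorted vector of magnitudes, with $\ell_1$ error $\varepsilon\|x\|_1$, within the bounds of [20] (Corollary 13).

| Paper | Row functions | Error | Space | Update time |
|---|---|---|---|---|
| [20, 14] | absolute value, $d=1$ | relative | $\Theta^*(\varepsilon^{-2})$ | $O^*(1)$ |
| this work | all norms | relative | $\Theta^*(\varepsilon^{-\max\{2,d/2\}})$ | $O^*(1)$ |
| this work | $p$th powers of all norms, $1\le p\le2$ | relative | $\Theta^*(\varepsilon^{-\max\{2,d/2+p-1\}})$ | $O^*(1)$ |
| this work | all convex 1-Lipschitz | additive | $\Theta^*(\varepsilon^{-\max\{2,(d+1)/2\}})$ | $O^*(1)$ |
| this work | all 1-Lipschitz | additive | $\Theta^*(\varepsilon^{-(d+1)})$ | $O^*(1)$ |

Figure 1: One-pass bounds for fixed $d$. Row functions vanish at $0$, and additive error means $\varepsilon\sum_i\|x_i\|_1$. Each lower bound needs $n$ and $m$ to exceed a constant times that bound.

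**Notation:** As in [20], the symbols $O^*$, $\Omega^*$ and $\Theta^*$ suppress factors polylogarithmic in $nmM/\varepsilon$. Constants may depend on $d$ and $p$. We do not determine the optimal logarithmic factors.

### 1.1 Previous Work

Indyk [10] estimated $\ell_p$ norms in turnstile streams using stable distributions. After [20], Kane, Nelson, Porat and Woodruff [14] combined optimal space with $\mathrm{polylog}(1/\varepsilon)$ update time for $0<p<2$. A lower bound of $\Omega(\varepsilon^{-2})$ bits holds for $0<p\le2$; see [15].

Jayram and Woodruff [13] and Andoni, Krauthgamer and Onak [1] study cascaded norms with a prescribed inner norm. Li, Lin and Woodruff [18] study constant $d$ and the seminorms $|\langle w,\cdot\rangle|$, with rows that arrive whole. They obtain tight exponents for integer $p$, all smaller than $2$.

We know of no earlier bound for all inner norms simultaneously. For comparison, consider sampling when $p=1$. Classical entropy estimates [4, 8] call for about $\varepsilon^{-\max\{2,(d-1)/2\}}$ rows, drawn in proportion to their mass. In one pass, learning a sampled row to relative accuracy $\varepsilon$ costs another factor $1/\varepsilon$ [12]. This route leads to the exponent $\max\{3,(d+1)/2\}$, and ours is smaller for every $d$. For $d\ge5$, our lower bound also exceeds the size of the sample itself by $\varepsilon^{-1/2}$.

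For vectors, universal sketches for symmetric norms [2] and sketches for trimmed sums [19] have a larger polynomial dependence on $1/\varepsilon$. They give relative error, so their guarantees are not comparable with Corollary 13. Chen, Indyk and Woodruff [6] estimate the number of items of each frequency in insertion streams. Their error measure does not control the values of the largest coordinates.

### 1.2 Our Techniques

Our estimator is the recursive sketch of Braverman and Ostrovsky [3], which builds on Indyk and Woodruff [11]. It halves the set of rows repeatedly and recovers the heavy rows at each level. The analysis in [3] adds up the absolute errors of the recovered values, so it needs each value to be accurate.

We use instead the fact that these errors are multiplied by random signs independent of them. This gives the cancellation of Filter without any need for linearity. Related savings for a single sum appear in precision sampling [1], multilevel Monte Carlo [9], and the telescoping method of [25].

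The error then becomes a randomly signed sum of *increments* $N(u+v)-N(u)$ over short steps $v$. To bound it for all $N$ by chaining [8], we count the norms that such steps can distinguish. Describing a norm to accuracy $\gamma$ takes about $\gamma^{-(d-1)/2}$ bits [4]. Our main geometric lemma shows that its increments over steps of length $\rho$ take only about $\rho\gamma^{-d/2}$ bits, which is fewer when $\rho<\sqrt\gamma$. The reason is that a short step along an axis depends, up to error $\gamma$, on only $\rho/\gamma$ slices of the dual ball. The factor $\rho$ exactly offsets the subsampling needed to see rows at precision $\rho$.

For the lower bound with $p=1$, Alice writes about $1/\varepsilon$ blocks of bits into the last column. Bob adds large vectors to the rows of one block, placing them next to a paraboloid. Each bit now decides on which side of the paraboloid its row lies. Suitable norms then reveal all subset sums of the block, and Bob recovers most of it by the reconstruction argument of Dinur and Nissim [7]. Hiding small entries beneath large ones is a familiar device; compare [12].

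## 2. PRELIMINARIES

We write $|x|$ for the $\ell_1$ norm of a row, and all Lipschitz constants refer to this norm. Space is measured in bits, and time in operations on words of $\Theta(\log(nmM/\varepsilon))$ bits. We assume that $n$ and $1/\varepsilon$ exceed a suitable constant. For $f:\mathbb R^d\to\mathbb R$ put
$$f(X)=\sum_if(x_i),\qquad F(X)=\sum_i|x_i|^p,\qquad \partial f(u,v)=f(u+v)-f(u).$$
An algorithm *$\varepsilon$-estimates* a family $\mathcal F$ if, with probability at least $2/3$, its output determines every $f(X)$, $f\in\mathcal F$, to within $\varepsilon F(X)$.

We call $\mathcal F$ a *$p$-family* if its members vanish at $0$ and are 4-Lipschitz on $\{|x|\le2\}$, and it is closed under $f\mapsto\tau^{-p}f(\tau\,\cdot)$ for all $\tau>0$. We consider three examples.

- $\mathcal N_p$ consists of the functions $h^p$, where $h$ is a seminorm with $h(x)\le|x|$.
- $\mathcal L$ consists of the 1-Lipschitz functions vanishing at $0$. Here $p=1$.
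- $\mathcal C$ consists of the convex members of $\mathcal L$. Here too $p=1$.

The support function of a nonempty compact convex set $K$ is $h_K(x)=\max_{w\in K}\langle w,x\rangle$. The seminorms bounded by $|\cdot|$ are the functions $h_K$ with $K=-K\subseteq[-1,1]^d$.

We use four known results.

**THEOREM 1** (Bronshtein [4]). *Fix $k\ge1$ and let $0<\gamma\le1$. The nonempty compact convex subsets of $[-1,1]^k$ can be split into $\exp(O(\gamma^{-(k-1)/2}+\log(2/\gamma)))$ classes so that $|h_K(x)-h_{K'}(x)|\le\gamma|x|$ for all $x$ whenever $K$ and $K'$ share a class.*

**THEOREM 2** (Pagh and Pagh [22]). *For $2\le r\le n$ there is a random function $\xi:[n]\to\{-1,1\}$, stored in $O^*(r)$ bits and evaluated in constant time, with the following property. On any fixed set of at most $r$ indices, its values are within total variation distance $O(1/r)$ of independent uniform signs.*

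After multiplying $\xi$ by one independent uniform sign, we may also assume that each $\xi(i)$ is exactly uniform.

**THEOREM 3** ([5, 10, 17]). *There is a linear sketch of $z\in\mathbb Z^n$, for entries bounded by $(nmM)^{O(1)}$, with $O^*(r)$ space and $O^*(1)$ update time. In time $O^*(r)$ it returns an $O(r)$-sparse integer vector $\hat z$. With probability at least $1-1/n$,*
$$|\hat z_i-z_i|\le\min\{|z_i|,\ r^{-1/p}\|z\|_p\}\quad\text{for all }i.$$

To obtain this form, let $\theta=r^{-1/p}\|z\|_p$. The sketch of [17] lists $O(r)$ indices, including all those with $|z_i|\ge\theta$. CountSketch [5] estimates the listed entries to within $\theta/4$, and [10] provides $\tilde\theta\in[\theta,3\theta/2]$. Keep the estimates of magnitude at least $\tilde\theta/2$ and set all other entries to zero. A kept entry has $|z_i|\ge\theta/4$, and every other entry has $|z_i|\le\theta$.

**THEOREM 4** (Subspace embeddings [23, 24]). *For fixed $d$ and $p$ there are a number $\lambda>0$ and a random integer matrix $\Pi$, with $O(1)$ rows and entries bounded by $n^{O(1)}$, such that the following holds. The product $\Pi X$ can be maintained with $O^*(1)$ space and update time, and with probability at least $9/10$ we have $|\Pi Xw|=\Theta(\lambda\|Xw\|_p)$ for all $w\in\mathbb R^d$.*

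The cited embeddings have real entries and cover $p<2$; for $p=2$ a Gaussian matrix works. Rounding entries to a small constant times $1/n$ preserves constant distortion. The columns are generated with Nisan's generator [21], as in [10, 20].

## 3. THE STREAMING ALGORITHM

Section 3.1 bounds the error of the sketch in terms of the following quantity. Section 3.2 estimates that quantity for our families, and Section 3.3 completes the algorithm.

**DEFINITION 5.** *For $0<\gamma\le\rho\le1$, let $H_{\mathcal F}(\rho,\gamma)$ be the logarithm of the least number of classes into which $\mathcal F$ can be split so that any $f,g$ in one class satisfy*
$$|\partial f(u,v)-\partial g(u,v)|\le\gamma\quad\text{whenever }|u|\le1\text{ and }|v|\le\rho.$$

### 3.1 The data structure: cancelling the errors of heavy rows

The data structure appears in Figure 2. We assume $r\le n$, since otherwise we can store $X$. Its space and reporting time are $O^*(r)$, and its update time is $O^*(1)$. It reports $O^*(r)$ points with signed integer weights, and this list does not depend on $f$.

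> 1. Put $L=\lceil\log_2(20n)\rceil$. Draw independent $\xi_0,\dots,\xi_{L-1}$ from Theorem 2.
> 2. Define $I_0=[n]$ and $I_{\ell+1}=\{i\in I_\ell:\xi_\ell(i)=-1\}$.
> 3. For each $\ell<L$, draw an independent sketch matrix from Theorem 3 with parameter $d^2r$. Apply this same matrix to every column of $X$, restricted to the rows in $I_\ell$.
> 4. **Update:** Pass an update in row $i$ to every level $\ell$ with $i\in I_\ell$.
> 5. **Estimator:** Decode the columns at each level, obtaining rows $y_i^\ell$. Return
> $$\mathrm{Est}(f)=\sum_{\ell<L}2^\ell\sum_{i\in I_\ell}\xi_\ell(i)f(y_i^\ell).$$

Figure 2: The sketch with parameter $r$.

**THEOREM 6.** *Let $\mathcal F$ be a $p$-family and let $\beta\ge2$ be a constant. Suppose that*
$$H_{\mathcal F}(\rho,\gamma)=O\big(\rho^p\gamma^{-\beta}\log(2/\gamma)\big)\quad\text{for }0<\gamma\le\rho\le1.\tag{1}$$
*Then, with probability at least $4/5$,*
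$$\sup_{f\in\mathcal F}|\mathrm{Est}(f)-f(X)|=O\big(r^{-1/\beta}\log^3r\,\log n\big)\,F(X).$$

We first treat a single group of rows with fully independent signs. Put $\alpha=r^{-1/\beta}$.

**LEMMA 7.** *Under the hypotheses of Theorem 6, take at most $r$ pairs $(u_i,v_i)$ with $\sum_i|u_i|^p\le\omega$ and $|v_i|^p\le\omega/r$. For independent uniform signs $\xi_i$,*
$$\mathbf E\sup_{f\in\mathcal F}\Big|\sum_i\xi_i\,\partial f(u_i,v_i)\Big|=O(\omega\alpha\log^3r).$$

PROOF. Assume $\omega>0$ and let $\rho=(\omega/r)^{1/p}$. Assign each pair to the least $\tau\in\{\rho,2\rho,4\rho,\dots\}$ with $|u_i|\le\tau$. Only $O(\log r)$ values of $\tau$ occur.

Fix one such value and put $\eta=\rho/\tau$. The number $k$ of pairs assigned to it is at most $4r\eta^p$. This is clear if $\tau=\rho$, and otherwise each such pair has $|u_i|^p>\tau^p/4$.

Divide these pairs by $\tau$, so that $|u_i|\le1$ and $|v_i|\le\eta$. Since $\mathcal F$ is a $p$-family, this divides their supremum by $\tau^p$. As $\tau^pr\eta^p=\omega$, it is enough to bound the rescaled expectation by $O(r\eta^p\alpha\log^2r)$.

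Let $q(f)\in\mathbb R^k$ be the vector of increments, so $\|q(f)\|_\infty\le4\eta$. If $\eta\le\alpha$, the trivial bound $4k\eta$ suffices.

Otherwise put $\gamma_j=2^{-j}\eta$, and let $J=O(\log r)$ be the first index with $\gamma_J\le\alpha$. Set $q_0(f)=0$. For $1\le j\le J$, let $q_j(f)$ be the increment vector of a fixed representative of the class of $f$ in the partition defining $H_{\mathcal F}(\eta,\gamma_j)$. Then $\|q(f)-q_j(f)\|_\infty\le4\gamma_j$ for all $j$.

The difference $q_j(f)-q_{j-1}(f)$ has Euclidean length at most $12\gamma_j\sqrt k$. By (1), and because $\eta^p\gamma_j^{-\beta}\ge1$, the number $P_j$ of its possible values satisfies $\ln(2P_j)=O(\eta^p\gamma_j^{-\beta}\log r)$.

For $P$ vectors of Euclidean length at most $D$, the expected maximum of $|\langle\xi,\cdot\rangle|$ is at most $D\sqrt{2\ln(2P)}$. Hence
$$\mathbf E\sup_f|\langle\xi,q_j(f)-q_{j-1}(f)\rangle|=O\big(\eta^p\sqrt{r\log r}\;\gamma_j^{1-\beta/2}\big)=O\big(r\eta^p\alpha\sqrt{\log r}\big).$$
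The last step uses $\beta\ge2$, $\gamma_j>\alpha/2$ and $\alpha^{-\beta/2}=\sqrt r$. Now sum over $j$. The remainder $q(f)-q_J(f)$ contributes at most $4k\alpha$. □

PROOF OF THEOREM 6. With probability at least $19/20$, the set $I_L$ is empty. A row whose last level is $j$ then has total weight
$$-1-2-\dots-2^{j-1}+2^j=1.$$
Writing $v_i^\ell=y_i^\ell-x_i$, we obtain
$$\mathrm{Est}(f)-f(X)=\sum_{\ell<L}2^\ell\sum_{i\in I_\ell}\xi_\ell(i)\,\partial f(x_i,v_i^\ell).\tag{2}$$

Let $F_\ell=\sum_{i\in I_\ell}|x_i|^p$, so that $\mathbf EF_\ell=2^{-\ell}F(X)$. Call level $\ell$ *correct* if all $d$ of its decodings succeed. All levels are correct with probability at least $1-dL/n\ge19/20$. At a correct level, summing Theorem 3 over the columns gives
$$|v_i^\ell|\le|x_i|\qquad\text{and}\qquad|v_i^\ell|^p\le F_\ell/r.\tag{3}$$
At a correct level, let $Z_\ell$ be the supremum over $f$ of the absolute value of the inner sum in (2). At any other level put $Z_\ell=0$.

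Condition on $\xi_0,\dots,\xi_{\ell-1}$ and on the sketch matrix of level $\ell$, and suppose that the level is correct. This fixes $I_\ell$ and every $v_i^\ell$, and it does not affect the distribution of $\xi_\ell$.

Sort $I_\ell$ by decreasing $|x_i|$ and cut it into groups $G_1,G_2,\dots$ of $r$ rows, the last possibly smaller. Put
$$\omega_1=F_\ell,\qquad\omega_g=\sum_{i\in G_{g-1}}|x_i|^p\quad(g\ge2).$$
The pairs $(x_i,v_i^\ell)$ in $G_g$ satisfy the hypotheses of Lemma 7 with $\omega=\omega_g$. For $g=1$ this follows from (3). For $g\ge2$ it follows from $|v_i^\ell|^p\le|x_i|^p\le\omega_g/r$.

Rescaling by $|x_i|$ shows that $|\partial f(x_i,v_i^\ell)|\le4|x_i|^p$. So $G_g$ never contributes more than $4\omega_g$. By Theorem 2, using $\xi_\ell$ in place of independent signs changes its expected contribution by $O(\omega_g/r)$.

Since $\sum_g\omega_g\le2F_\ell$, the triangle inequality over the groups bounds the conditional expectation of $Z_\ell$ by $O(F_\ell\,\alpha\log^3r)$. Therefore
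$$\mathbf E\sum_{\ell<L}2^\ell Z_\ell=O(L\alpha\log^3r)\,F(X).$$
Apply Markov's inequality with failure probability $1/10$. The three failure probabilities sum to at most $1/5$. □

### 3.2 Counting increments

The first lemma concerns all support functions, symmetric or not.

**LEMMA 8.** *Let $d\ge2$, and let $\mathcal S_d$ consist of the support functions of nonempty compact convex subsets of $[-1,1]^d$. Then*
$$H_{\mathcal S_d}(\rho,\gamma)=O\big(\rho\gamma^{-d/2}\log(2/\gamma)\big).$$

PROOF. We can move from $u$ to $u+v$ in $d$ axis-parallel steps, each of length at most $\rho$, without leaving $\{|x|\le2\}$. It suffices to construct a partition that controls steps along the first axis with error $8\gamma$. We then take the common refinement over the $d$ axes and replace $\gamma$ by $\gamma/(8d)$.

Write $x=(t,z)$ with $z\in\mathbb R^{d-1}$. Let $[a,b]$ be the projection of $K$ on the first axis, and let $K_s=\{w:(s,w)\in K\}$. Then
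$$h_K(t,z)=\max_{a\le s\le b}\big(st+h_{K_s}(z)\big).\tag{4}$$
Since $K$ is convex, the expression being maximized is concave in $s$.

Put $T=\lceil\rho/\gamma\rceil$ and take equally spaced points $a=s_0\le\dots\le s_T=b$. Their spacing is at most $2\gamma/\rho$. Define
$$g_K(t,z)=\max_{0\le j\le T}\big(s_jt+h_{K_{s_j}}(z)\big).$$

Fix $z$. Both $h_K$ and $g_K$ are convex and Lipschitz in $t$. Wherever either is differentiable in $t$, its derivative equals any value of $s$ attaining its maximum. By concavity, the maximum over the grid is attained at a grid point adjacent to a maximizer in (4). The two derivatives therefore differ by at most $2\gamma/\rho$ for almost every $t$. Over a step of length at most $\rho$, the increments of $h_K$ and $g_K$ differ by at most $2\gamma$.

For each $j$, record $s_j$ to within $\gamma$, together with the class of $K_{s_j}$ from Theorem 1 in dimension $d-1$. If $K$ and $K'$ have the same record, then $|g_K-g_{K'}|\le2\gamma$ on $\{|x|\le2\}$. The increments of $h_K$ and $h_{K'}$ then differ by at most $2\gamma+4\gamma+2\gamma$.

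The logarithm of the number of records is
$$(T+1)\cdot O\big(\gamma^{-(d-2)/2}+\log(2/\gamma)\big)=O\big(\rho\gamma^{-d/2}\log(2/\gamma)\big).\qquad\square$$

This covers $\mathcal N_1$. For $p>1$, an increment of $h^p$ also depends on the value of $h$, but a coarse relative approximation to that value is enough.

**LEMMA 9.** *For $d\ge2$ and $1\le p\le2$, we have $H_{\mathcal N_p}(\rho,\gamma)=O(\rho\gamma^{-d/2}\log(2/\gamma))$.*

PROOF. Assume $p>1$ and put $\sigma=\gamma/\rho$. For a seminorm $h=h_K$ bounded by $|\cdot|$, define
$$\bar K=\mathrm{conv}\big(\gamma\mathbb Z^d\cap(K+[-\gamma,\gamma]^d)\big),\qquad\bar h=h_{\bar K}.$$
The body $\bar K$ is symmetric and full-dimensional. It contains every lattice cell that meets $K$, so $h(x)\le\bar h(x)\le h(x)+\gamma|x|$.

Choose $d$ lattice points of $\bar K$ as the columns of a matrix $A$, maximizing $|\det A|$. By Cramer's rule, $A^{-1}\bar K\subseteq[-1,1]^d$. This body also contains the coordinate vectors and their negatives, so
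$$\bar h(x)=h_{A^{-1}\bar K}(A^{\mathsf T}x)\ge|A^{\mathsf T}x|/d.$$

Record the class of $h$ from Lemma 8, the matrix $A$, and the class of $A^{-1}\bar K$ from Theorem 1 at accuracy $\sigma$. The last two items take $O(\log(2/\gamma)+\sigma^{-(d-1)/2})$ bits. This is within the claimed bound, because $\rho\gamma^{-d/2}\ge\sigma^{-d/2}\ge1$.

Suppose $h$ and $h'$ have the same record. Then for every $x$,
$$|\bar h(x)-\bar h'(x)|\le\sigma|A^{\mathsf T}x|\le d\sigma\min\{\bar h(x),\bar h'(x)\}.\tag{5}$$
Fix $|u|\le1$ and $|v|\le\rho$. Put $\delta=\partial\bar h(u,v)$ and $a_t=(1-t)\bar h(u)+t\bar h(u+v)$, and define $\delta'$ and $a'_t$ in the same way from $h'$. We have $|\delta|\le2\rho$, $|\delta-\delta'|=O(\gamma)$ and $a_t,a_t'\le4$.

By (5), $|a_t-a_t'|\le d\sigma\min\{a_t,a'_t\}$. Since $0<p-1\le1$, it follows that $|a_t^{p-1}-(a'_t)^{p-1}|=O(\sigma)$. The identity
$$\partial(\bar h^p)(u,v)=p\,\delta\int_0^1a_t^{p-1}\,dt$$
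now shows that the increments of $\bar h^p$ and $(\bar h')^p$ differ by $O(\gamma+\rho\sigma)=O(\gamma)$.

Removing the bars changes these increments by $O(\gamma)$. Dividing $\gamma$ by a constant finishes the proof. □

**LEMMA 10.** *Condition (1) holds in each of the following cases:*

1. *$\mathcal N_p$ with $d\ge2$ and $\beta=\max\{2,d/2+p-1\}$;*
2. *$\mathcal C$ with $\beta=\max\{2,(d+1)/2\}$;*
3. *$\mathcal L$ with $\beta=d+1$.*

PROOF. The first case follows from Lemma 9, since $\rho\le\rho^p\gamma^{1-p}$.

For $f\in\mathcal C$, let $K$ be the closed convex hull of the points $\big(w,(f(z)-\langle w,z\rangle)/4\big)$, where $|z|\le2$ and $w$ is a subgradient of $f$ at $z$. Then $K\subseteq[-1,1]^{d+1}$, and $f(x)=h_K(x,4)$ for $|x|\le2$. Thus
$$\partial f(u,v)=5\,\partial h_K\big((u,4)/5,\ (v,0)/5\big).$$
So $H_{\mathcal C}(\rho,\gamma)\le H_{\mathcal S_{d+1}}(\rho/5,\gamma/5)$, and Lemma 8 applies.

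For $f\in\mathcal L$, record its values to within $\gamma/6$ on a $(\gamma/6)$-net of $\{|x|\le2\}$. Functions with the same record differ by at most $\gamma/2$ on that ball. The record has $O(\gamma^{-d}\log(2/\gamma))$ bits, and $\gamma^{-d}\le\rho\gamma^{-(d+1)}$. □

### 3.3 The final algorithm

To get relative error for seminorms we change the basis of the columns, as is done in [18]. Linearity lets us choose the basis after the stream ends.

**THEOREM 11.** *Fix $d\ge1$ and $1\le p\le2$, and let $\beta=\max\{2,d/2+p-1\}$. There is a one-pass turnstile algorithm with $O^*(\varepsilon^{-\beta})$ space and reporting time and $O^*(1)$ update time. It outputs points $z_j\in\mathbb Q^d$ and signed integer weights $c_j$ such that, with probability at least $2/3$,*
$$\sum_jc_jN(z_j)^p=(1\pm\varepsilon)\sum_iN(x_i)^p\quad\text{for every seminorm }N\text{ on }\mathbb R^d.$$

PROOF. We may assume $d\ge2$, since padding one column to two does not change $\beta$. Run Figure 2, and independently maintain $Z=\Pi X$ from Theorem 4. Condition on the success of that theorem. Then $Z$ and $X$ have the same kernel. If $Z=0$, output the empty list.

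Otherwise let $Z_0$ consist of a maximal independent set of columns of $Z$, and let $X_0$ consist of the same columns of $X$. Choose rows of $Z_0$ forming a square matrix $Q$ of largest absolute determinant. By Cramer's rule, $Z_0Q^{-1}$ has entries in $[-1,1]$. It also contains an identity matrix, so $|Z_0Q^{-1}w|=\Theta(|w|)$.

Put $X'=X_0\,\mathrm{adj}(Q)$. This is an integer table with entries bounded by $(nmM)^{O(1)}$. For some $\mu>0$,
$$\|X'w\|_p=\Theta(\mu|w|)\ \text{ for all }w,\qquad\text{and hence}\qquad F(X')=O(\mu^p).\tag{6}$$
Because the kernels agree, we can compute from $Z$ a rational matrix $R$ with $X=X'R$.

Figure 2 applies the same linear map to every column. We can therefore compute the sketch of $X'$, padded with zero columns, from the sketch of $X$. The table $X'$ is independent of the randomness in Figure 2. By Theorem 6 and Lemma 10, a suitable $r=O^*(\varepsilon^{-\beta})$ gives additive error $c\varepsilon F(X')$ on all of $\mathcal N_p$ with probability at least $4/5$, for any desired constant $c>0$. Output the resulting weighted list, with each point multiplied on the right by $R$.

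Given $N$, let $h(x)=N(xR)$. If $h=0$, the estimate is exact. Otherwise, by homogeneity, assume that $h=h_K$ with $K\subseteq[-1,1]^d$ and $\|w\|_\infty=1$ for some $w\in K$. Such a $w$ vanishes on the padded coordinates, since $h$ ignores them. Then $h^p\in\mathcal N_p$, and (6) gives
$$\sum_iN(x_i)^p=\sum_ih(x_i')^p\ge\|X'w\|_p^p=\Omega(F(X')).$$
For small $c$, the relative error is therefore at most $\varepsilon$. The success probability is at least $(9/10)(4/5)>2/3$. □

Theorem 6 and Lemma 10 give the other two upper bounds directly.

**THEOREM 12.** *Fix $d\ge1$. With $O^*(1)$ update time, Figure 2 $\varepsilon$-estimates $\mathcal C$ in $O^*(\varepsilon^{-\max\{2,(d+1)/2\}})$ space and $\mathcal L$ in $O^*(\varepsilon^{-(d+1)})$ space.*

**COROLLARY 13.** *Let $x^*$ list the magnitudes of a turnstile vector $x$ in decreasing order. With $O^*(\varepsilon^{-2})$ space and reporting time and $O^*(1)$ update time, one can output a vector $\hat x$, given by values and multiplicities, such that $\|\hat x-x^*\|_1\le\varepsilon\|x\|_1$ with probability at least $2/3$.*

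PROOF. Apply Theorem 12 to $\mathcal L$ with $d=1$, obtaining points $z_j$ with integer weights $c_j$. For $t>0$ put
$$G(t)=\#\{i:|x_i|>t\},\qquad\hat G(t)=\sum_{j:|z_j|>t}c_j.$$
The function $f(z)=\int_0^{|z|}\mathrm{sign}(\hat G-G)\,dt$ belongs to $\mathcal L$, and its estimation error is $\int|\hat G-G|\,dt$. So this integral is at most $\varepsilon\|x\|_1$.

For $k\in[n]$, let $\hat x_k$ be the measure of $\{t:\hat G(t)\ge k\}$. The same formula with $G$ gives $x^*_k$. Both functions take integer values, so $\sum_k|\hat x_k-x_k^*|\le\int|\hat G-G|\,dt$. Finally, $\hat G$ has $O^*(\varepsilon^{-2})$ steps, and sorting them by height produces $\hat x$. □

## 4. LOWER BOUNDS

We reduce from Index. Alice holds a uniformly random string, and Bob holds an independent uniformly random position. If Bob guesses the bit at that position with probability $3/5$ after one message from Alice, the message must have length linear in that of the string [16]. This holds with shared randomness, so our bounds do not charge the algorithm for random bits.

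Let $e=(0,\dots,0,1)\in\mathbb R^d$.

**LEMMA 14.** *Let $W\ge1$, and let $u_1,\dots,u_k$ be nonnegative integer vectors with $|u_a|=O(W)$. Suppose there are functions $f_S$, for $S\subseteq[k]$, such that the differences $D_S=f_S-f_\emptyset$ satisfy*
$$D_S(0)=D_S(e)=D_S(u_a+e)=0,\qquad D_S(u_a)=\kappa_a\mathbf 1_{a\in S}$$
*for all $a$, where $\kappa_a=\Omega(W^{p-1})$ does not depend on $S$. Then there is a constant $c>0$ such that any one-pass algorithm that $(c/W)$-estimates $\{f_S\}$ uses $\Omega(kW^p)$ bits. This holds on streams with $O(kW^p)$ rows and $O(kW^p)$ unit insertions.*

PROOF. Alice holds bits $b_{j,a}$ for $1\le j\le\lceil W^p\rceil$ and $a\in[k]$. She inserts $b_{j,a}e$ into row $(j,a)$ and sends the state of the algorithm. Bob holds a position $(j,a^*)$. For every $a\in[k]$, he adds $u_a$ to row $(j,a)$.

The final table has $F(X)\le CkW^p$ for a constant $C$. By the hypotheses,
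$$f_S(X)-f_\emptyset(X)=\sum_{a\in S}\kappa_a(1-b_{j,a}).$$
When the algorithm succeeds, Bob learns all these sums to within $\Delta=2cCkW^{p-1}$. He picks any $z\in\{0,1\}^k$ whose corresponding sums are all within $\Delta$ of his estimates. The true block is one such vector.

The sums for $z$ and for the true block differ by at most $2\Delta$ on every $S$. Apply this to $\{a:z_a>b_{j,a}\}$ and to $\{a:z_a<b_{j,a}\}$. It follows that $z$ is wrong in at most $4\Delta/\min_a\kappa_a$ places, which is at most $k/10$ for small $c$.

The position $a^*$ was not used in the stream or in choosing $z$. So $z_{a^*}$ is correct with probability at least $(2/3)(9/10)=3/5$. The state therefore has $\Omega(kW^p)$ bits. □

**THEOREM 15.** *Fix $d\ge1$ and $1\le p\le2$. Each of the following tasks requires $\Omega(\varepsilon^{-\beta})$ bits in one turnstile pass, provided $n,m\ge C\varepsilon^{-\beta}$ for a suitable constant $C$:*

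1. *approximating $\sum_iN(x_i)^p$ within $1\pm\varepsilon$ for all norms $N$ simultaneously with probability $2/3$, where $\beta=\max\{2,d/2+p-1\}$;*
2. *$\varepsilon$-estimating $\mathcal C$, where $\beta=\max\{2,(d+1)/2\}$;*
3. *$\varepsilon$-estimating $\mathcal L$, where $\beta=d+1$.*

*When $\beta>2$, the bound holds for streams of unit insertions.*

PROOF. Each task includes estimating the $\ell_p$ or $\ell_1$ norm of one column, so the case $\beta=2$ follows from [15]. Assume $\beta>2$. Take $W=B^2$, where $B=\lfloor\sqrt{c/\varepsilon}\rfloor$ and $c$ is the constant that Lemma 14 gives for the relevant construction below. Then $\varepsilon\le c/W$ and $W=\Theta(1/\varepsilon)$.

*Norms.* Here $d\ge3$. Write points as $(s,y,t)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. For $a\in[B]^{d-2}$ define
$$u_a=\big(B^2,\ Ba,\ \|a\|_2^2-1\big),\qquad\lambda_a(s,y,t)=-\frac{\|a\|_2^2}{B^2}\,s+\frac{2\langle a,y\rangle}{B}-t.$$
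Then $W\le|u_a|\le2dW$, and
$$\lambda_a(u_{a'})=1-\|a-a'\|_2^2,\qquad\lambda_a(e)=-1.$$
Let $g_S=\max\{0,\max_{a\in S}\lambda_a\}$, with $g_\emptyset=0$. This function vanishes at $0$, at $e$ and at every $u_a+e$, and $g_S(u_a)=\mathbf 1_{a\in S}$.

Now define
$$N_S(x)=\frac1{2d}\max\Big\{d|x|,\ \max_{a\in S}\big|d\langle\mathbf 1,x\rangle+\lambda_a(x)\big|\Big\},$$
where $\mathbf 1$ is the all-ones vector. The coefficients of each $\lambda_a$ lie in $[-d,d]$. So $N_S$ is a norm with $|x|/2\le N_S(x)\le|x|$. On nonnegative vectors the expressions inside the inner absolute values are nonnegative, and therefore
$$N_S(x)=\frac{|x|}2+\frac{g_S(x)}{2d}.$$

The functions $f_S=N_S^p$ thus satisfy Lemma 14 with
$$\kappa_a=\Big(\frac{|u_a|}2+\frac1{2d}\Big)^p-\Big(\frac{|u_a|}2\Big)^p\ge\frac{(W/2)^{p-1}}{2d}.$$
Since $N_S\le|\cdot|$, relative error $\varepsilon$ implies additive error $\varepsilon F(X)$. With $k=W^{(d-2)/2}$, the lemma gives $\Omega(W^{d/2+p-1})$ bits.

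*Convex functions.* Take $p=1$. Carry out the preceding construction in dimension $d+1$ and fix the first coordinate at $B^2$. That is, for $a\in[B]^{d-1}$ use
$$u_a=\big(Ba,\ \|a\|_2^2-1\big),\qquad f_S(y,t)=\tfrac12\,g_S(B^2,y,t).$$
Each $f_S$ is convex and 1-Lipschitz. It vanishes at $0$ and $e$, because $\lambda_a(B^2,0,t)=-\|a\|_2^2-t$. It also vanishes at every $u_a+e$, and $f_S(u_a)=\frac12\mathbf 1_{a\in S}$. With $k=W^{(d-1)/2}$, Lemma 14 gives $\Omega(W^{(d+1)/2})$ bits.

*Lipschitz functions.* Take $p=1$ and let the $u_a$ range over $\{2,4,\dots,2W\}^d$. Put $f_\emptyset=0$ and otherwise
$$f_S(x)=\max\Big\{0,\ 1-\min_{a\in S}|x-u_a|\Big\}.$$
This function is 1-Lipschitz. It equals $1$ at each $u_a$ with $a\in S$ and vanishes at every other integer point. With $k=W^d$, Lemma 14 gives $\Omega(W^{d+1})$ bits. □

## 5. REFERENCES

[1] Alexandr Andoni, Robert Krauthgamer, and Krzysztof Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

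[2] Jarosław Błasiok, Vladimir Braverman, Stephen R. Chestnut, Robert Krauthgamer, and Lin F. Yang. Streaming symmetric norms via measure concentration. In *STOC*, 2017.

[3] Vladimir Braverman and Rafail Ostrovsky. Recursive sketching for frequency moments. arXiv:1011.2571, 2010.

[4] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 17:393–398, 1976.

[5] Moses Charikar, Kevin Chen, and Martin Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[6] Justin Y. Chen, Piotr Indyk, and David P. Woodruff. Space-optimal profile estimation in data streams with applications to symmetric functions. In *ITCS*, 2024.

[7] Irit Dinur and Kobbi Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[8] Richard M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

[9] Michael B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

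[10] Piotr Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53(3):307–323, 2006.

[11] Piotr Indyk and David P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[12] Rajesh Jayaram and David P. Woodruff. Perfect $L_p$ sampling in a data stream. In *FOCS*, 2018.

[13] T. S. Jayram and David P. Woodruff. The data stream space complexity of cascaded norms. In *FOCS*, 2009.

[14] Daniel M. Kane, Jelani Nelson, Ely Porat, and David P. Woodruff. Fast moment estimation in data streams in optimal space. In *STOC*, 2011.

[15] Daniel M. Kane, Jelani Nelson, and David P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.

[16] Ilan Kremer, Noam Nisan, and Dana Ron. On randomized one-round communication complexity. *Computational Complexity*, 8(1):21–49, 1999.

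[17] Kasper Green Larsen, Jelani Nelson, Huy L. Nguyen, and Mikkel Thorup. Heavy hitters via cluster-preserving clustering. In *FOCS*, 2016.

[18] Yi Li, Honghao Lin, and David P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. In *SODA*, 2023.

[19] Honghao Lin, Hoai-An Nguyen, and David P. Woodruff. On sketching trimmed statistics. *Proc. ACM Manag. Data*, 4(2), Article 111, 2026.

[20] Jelani Nelson and David P. Woodruff. Fast Manhattan sketches in data streams. In *PODS*, pages 99–110, 2010.

[21] Noam Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12(4):449–461, 1992.

[22] Anna Pagh and Rasmus Pagh. Uniform hashing in constant time and optimal space. *SIAM J. Comput.*, 38(1):85–96, 2008.

[23] Christian Sohler and David P. Woodruff. Subspace embeddings for the $L_1$-norm with applications. In *STOC*, 2011.

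[24] Ruosong Wang and David P. Woodruff. Tight bounds for $\ell_p$ oblivious subspace embeddings. In *SODA*, 2019.

[25] David P. Woodruff, Shenghao Xie, and Samson Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.
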